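\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{samplingscheme}{Sampling Scheme}
\numberwithin{equation}{section}
\DeclareMathOperator{\gap}{gap}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{How much can the extra moves in extended space particle Gibbs\\ help or harm?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended space particle Gibbs sampler of Carter, Mendes and Kohn adds $C$ Markov chain Monte Carlo (MCMC) moves at each time point to particle Gibbs with backward simulation. This paper asks whether the added moves can slow the sampler down. We show that they can turn an almost perfect sampler into an almost frozen one. There are finite state space models for which backward simulation has spectral gap arbitrarily close to one, while the extended space sampler has gap arbitrarily close to zero, even when its moves are exact draws. For the bootstrap filter with $N$ particles and the bootstrap MCMC proposal, we determine how large the effect can be. The moves change the Dirichlet form by a factor of at most $2+8C/(N-1)$, for every model and every length of series, and the order $C/N$ is attained both as a gain and as a loss. We also show that the sampler which moves only in the backward pass is always at least half as efficient as the better of the other two.
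\end{abstract}

\section{Introduction}

This article concerns the efficiency of particle Gibbs samplers for state space models. Its aim is to find how much is gained or lost by the MCMC moves that Carter, Mendes and Kohn (2014) insert at each time point.

Andrieu, Doucet and Holenstein (2010) introduce the particle Gibbs sampler, and Whiteley (2010) and Lindsten and Sch\"on (2012) add backward simulation to it. Chopin and Singh (2015) prove that this addition never increases an asymptotic variance. Corenflos (2026) Metropolizes the backward draws and proves a further reduction in the lag-one autocorrelation of functions of a single state. Andrieu, Lee and Vihola (2018), Lee, Singh and Vihola (2020) and Karjalainen et al.\ (2024) give convergence rates under boundedness or strong mixing conditions. In all this work the new states are selected from among the particles.

Bunch and Godsill (2013) use MCMC moves in the backward pass of a particle smoother to reach states that are not particles. Carter et al.\ (2014) turn this into an exact sampler, which makes the moves in both the forward and the backward pass. They prove that it converges, and their experiments suggest that more moves either help or make little difference. Bunch, Lindsten and Singh (2015) make the moves only in the backward pass. Lindsten et al.\ (2015) generalize that method, prove uniform ergodicity for bounded weights, and observe that the forward moves are not needed for validity. We know of no theoretical comparison of either sampler with backward simulation.

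It is natural to expect an analogue of the Chopin--Singh theorem, because the extended space sampler keeps every step of backward simulation and only adds updates. Peres and Winkler (2013) show that extra updates cannot delay a monotone spin system started from an extreme state, although Holroyd (2011) gives small examples where they delay other systems. For a single target distribution, Yang and Liu (2021) find that repeated independent Metropolis--Hastings steps do at least as well as a multiple-try step with the same number of proposals.

We show that the analogue fails by an unbounded factor. The moves can take the spectral gap from nearly one to nearly zero (Theorem~\ref{thm:harm}). For the bootstrap filter and proposal, we prove that they change the efficiency by a factor of at most order $1+C/N$, with no mixing assumption, no bound on the weights and no dependence on the length of the series (Theorem~\ref{thm:compare}). This order is attained in both directions. Dropping the forward moves, as Bunch et al.\ (2015) do, limits the possible loss to a factor of two (Theorem~\ref{thm:onesided}).

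Section~\ref{sec:sampler} describes the sampler and writes it as a product of operators. Section~\ref{sec:efficiency} states the comparison results, and Section~\ref{sec:examples} constructs the extreme examples. The Appendix contains the proofs.

\section{The extended space sampler}\label{sec:sampler}

This section sets out the sampler of Carter et al.\ (2014) with the bootstrap filter and their bootstrap MCMC proposal. With these choices the ancestor indices play no role, so we omit them.

\subsection{State space model}

Let $f_1(x)$ and $f_t(x'|x)$ be the initial and transition densities, and let the potential $g_t(x)$ be the likelihood of the $t$th observation. The posterior density of the states is
\[
\pi(x_{1:T})=\frac1Z\,f_1(x_1)g_1(x_1)\prod_{t=2}^T f_t(x_t|x_{t-1})g_t(x_t).
\]
We assume only that $0<Z<\infty$. In particular, the densities may vanish; see Remark~\ref{rem:positive}. On a finite state space, any nonnegative $g_t$ is proportional to the likelihood of a binary observation.

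\subsection{Forward and backward passes}

Let $\xi_t=(\xi_t^1,\ldots,\xi_t^N)$ be the particles at time $t$, where $N\ge2$, and write $\xi=\xi_{1:T}$. Define
\[
p_t(x)=\frac{\sum_i g_{t-1}(\xi_{t-1}^i)f_t(x|\xi_{t-1}^i)}{\sum_i g_{t-1}(\xi_{t-1}^i)},
\qquad w_t(x)=g_t(x)f_{t+1}(x_{t+1}|x),
\]
with $p_1=f_1$ and $w_T=g_T$. The moves at time $t$ target the density $\nu_t\propto p_tw_t$, which depends on $\xi_{t-1}$ and $x_{t+1}$. For $t<T$, the kernel $K_t$ proposes $x'\sim p_t$ and accepts it with probability $1\wedge w_t(x')/w_t(x)$. There are no moves at time $T$, so $K_T=I$. We write $C=\infty$ when each run of $C$ moves at a time $t<T$ is replaced by an exact draw from $\nu_t$.

\begin{algorithm}[Forward pass $F_C$]\label{alg:forward}
Given a reference path $x_{1:T}$, for $t=1,\ldots,T$:
\begin{description}
\item[Step 1] run $C$ steps of $K_t$ from $x_t$ to obtain $z_t$;
\item[Step 2] put $z_t$ in a uniformly chosen position of $\xi_t$, and draw the other $N-1$ particles independently from $p_t$.
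\end{description}
\end{algorithm}

\begin{algorithm}[Backward pass $B_C$]\label{alg:backward}
Given $\xi$, for $t=T,\ldots,1$, with $w_t$ computed from $x'_{t+1}$:
\begin{description}
\item[Step 1] select a particle $\xi_t^i$ with probability proportional to $w_t(\xi_t^i)$;
\item[Step 2] run $C$ steps of $K_t$ from this particle to obtain $x'_t$.
\end{description}
\end{algorithm}

\begin{samplingscheme}[Extended space particle Gibbs]
Run Algorithm~\ref{alg:forward} and then Algorithm~\ref{alg:backward}. The transition kernel is $P_C=F_CB_C$.
\end{samplingscheme}

This is Sampling Scheme 2 of Carter et al.\ (2014). The kernel $P_0$ is particle Gibbs with backward simulation.

\subsection{Distributions on the extended space}

For $0\le t\le T$, let $\mu_t$ be the measure on $(\xi_{1:t},x_{t+1:T})$ with density
\begin{equation}\label{eq:mu}
\frac1Z\prod_{s\le t}\Bigl\{\frac1N\sum_i g_s(\xi_s^i)\prod_j p_s(\xi_s^j)\Bigr\}\;p_{t+1}(x_{t+1})\prod_{s>t}w_s(x_s),
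\end{equation}
where the factor $p_{T+1}$ is omitted. Thus $\mu_0=\pi$, and $\mu_T$ is a measure on the particles alone. None of these measures depends on $C$. Step 1 of Algorithm~\ref{alg:backward} corresponds to the operator
\[
(L_t\phi)(\xi_{1:t},x_{t+1:T})=\frac{\sum_i w_t(\xi_t^i)\,\phi(\xi_{1:t-1},\xi_t^i,x_{t+1:T})}{\sum_i w_t(\xi_t^i)}.
\]
The next lemma restates the construction of Carter et al.\ (2014) in operator form. All function spaces are real.

\begin{lemma}\label{lem:factor}
Each $\mu_t$ is a probability measure, $L_t$ is a contraction from $L^2(\mu_{t-1})$ to $L^2(\mu_t)$, and $K_t$ is a self-adjoint contraction on $L^2(\mu_{t-1})$. Moreover,
\[
B_C=(L_TK_T^C)\cdots(L_1K_1^C)\qquad\text{and}\qquad F_C=B_C^*.
\]
\end{lemma}

Hence $P_C=B_C^*B_C$ is reversible and positive semidefinite. Its Dirichlet form is
\begin{equation}\label{eq:dirichlet}
\cE_C(\phi)=\|\phi\|^2-\|B_C\phi\|^2=\min_h E\{\phi(X)-h(\xi)\}^2,
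\end{equation}
where $X\sim\pi$ and $\xi\sim F_C(X,\cdot)$. The second equality holds because $B_C\phi=E\{\phi(X)|\xi\}$. The spectral gap is $\gap(P_C)=\inf_\phi\cE_C(\phi)/\mathrm{Var}_\pi(\phi)$.

For $\phi$ with mean zero and variance one, let $\tau(\phi,P)=1+2\sum_{j\ge1}\langle\phi,P^j\phi\rangle$ be its integrated autocorrelation time under a kernel $P$. The spectral theorem gives
\begin{equation}\label{eq:iact}
1+\tau(\phi,P_C)=2\sup_\psi\frac{\langle\phi,\psi\rangle^2}{\cE_C(\psi)},
\end{equation}
where $0/0=0$ and both sides may be infinite.

\section{Efficiency of the sampling schemes}\label{sec:efficiency}

This section first bounds the effect of the moves and shows that the bound has the right order. It then considers the sampler without forward moves.

\subsection{Comparison with backward simulation}

At each time $t<T$, a sweep draws $2C$ MCMC proposals and $N-1$ new particles. Define
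\[
r=\frac{2C}{N-1},\qquad \Lambda=\bigl(\sqrt r+\sqrt{1+r}\bigr)^2\le2+4r.
\]
For a contraction $V$ between Hilbert spaces, write $[\phi]_V=(\|\phi\|^2-\|V\phi\|^2)^{1/2}$. Call an ordered pair $(V,W)$ of contractions \emph{$\kappa$-close} if
\begin{equation}\label{eq:close}
|\langle\psi,(V-W)\phi\rangle|\le\kappa\,[\phi]_V\,[\psi]_{W^*}\qquad\text{for all }\phi,\psi.
\end{equation}
This is a quantitative form of Shmul'yan's equivalence of contractions; see ter Horst (2014) and Badea and Suciu (2015). Lemma~\ref{lem:local} verifies it at a single time point. Lemma~\ref{lem:product}, an elementary fact in the spirit of that theory, shows that the constant does not accumulate over time.

\begin{lemma}\label{lem:local}
For every $t$ and every finite $C$, the pair $(L_t,L_tK_t^C)$ is $\sqrt r$-close.
\end{lemma}

\begin{lemma}\label{lem:product}
Suppose that $(V_t,W_t)$ is $\kappa$-close for $t=1,\ldots,T$. Let $V=V_T\cdots V_1$, $W=W_T\cdots W_1$ and $\gamma=\kappa+\sqrt{1+\kappa^2}$. Then $(V,W)$ is $\kappa$-close, and $\gamma^{-1}[\phi]_V\le[\phi]_W\le\gamma[\phi]_V$ for all $\phi$.
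\end{lemma}

\begin{theorem}\label{thm:compare}
For every model, every $T$, every $N\ge2$ and every finite $C$,
\[
\Lambda^{-1}\cE_0(\phi)\le\cE_C(\phi)\le\Lambda\,\cE_0(\phi)\qquad\text{for all }\phi\in L^2(\pi).
\]
Consequently, $\gap(P_C)$ is within a factor $\Lambda$ of $\gap(P_0)$, and $1+\tau(\phi,P_C)$ is within a factor $\Lambda$ of $1+\tau(\phi,P_0)$.
\end{theorem}

The theorem follows from Lemmas~\ref{lem:factor} to~\ref{lem:product}, (\ref{eq:dirichlet}) and (\ref{eq:iact}).

\begin{remark}
The moves multiply the number of draws per time point by $1+r$, and $\Lambda\le4(1+r)$. Per draw, bootstrap moves therefore never improve the gap by more than a factor of four. If $C/N\to0$, their effect vanishes uniformly over all models.
\end{remark}

\begin{remark}
Suppose that a parameter $\theta$ is drawn from its full conditional distribution before each sweep. The Dirichlet form of the resulting chain of paths is the posterior average over $\theta$ of the forms $\cE_C$. Theorem~\ref{thm:compare} therefore holds for this chain as well.
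\end{remark}

Section~\ref{sec:gain} shows that a gain of order $r$ can occur. Our main result is that a loss of order $r$ can also occur, even when backward simulation gives an almost independent posterior draw in every sweep.

\begin{theorem}\label{thm:harm}
Let $k\ge2$ be an integer and let $\ell\ge16$ be a power of two. There are a finite state space model and a number of particles $N$ such that:
\begin{description}
\item[(i)] $\sup_A|P_0(x,A)-\pi(A)|<6/\ell$ for every path $x$ with $\pi(x)>0$, and $\gap(P_0)>1-12/\ell$;
\item[(ii)] $\gap(P_C)<130/k$ for every $C\ge k\ell N$, including $C=\infty$.
\end{description}
\end{theorem}

The model is constructed in Sections~\ref{sec:program} and~\ref{sec:loss}, and the proof is completed in the Appendix. With $\ell=32$ and $C=32kN$ we have $r\le128k$ and $\gap(P_0)\ge(k/208)\gap(P_C)$. The lower bound in Theorem~\ref{thm:compare} thus has the right order.

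\begin{remark}
Part (ii) includes exact draws, so the loss is not caused by a poor proposal. Since the state space is finite, it occurs for all large $C$ with any kernels whose iterates converge to $\nu_t$. The model is artificial, and $N$ and $T$ are very large. We do not claim that such a loss occurs in the applications of Carter et al.\ (2014).
\end{remark}

\begin{remark}\label{rem:positive}
Our model has zero densities, whereas Carter et al.\ (2014) assume positive ones. Fix $N$ and $C$, mix each $f_t$ with a proportion $\delta$ of the uniform distribution, and add $\delta$ to each $g_t$. Both $\pi$ and the law of a sweep from a path in the original support are continuous at $\delta=0$, because no denominator vanishes. For small $\delta$, the test function used to prove (ii) therefore still has $\cE_C/\mathrm{Var}_\pi<130/k$ and $\cE_0/\mathrm{Var}_\pi>1-12/\ell$. The total variation bound in (i) also persists on the original support, whose posterior probability tends to one. We do not assert the bound on $\gap(P_0)$ for the perturbed model.
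\end{remark}

\subsection{Moves in the backward pass only}

The following scheme is essentially the refreshed backward simulation of Bunch et al.\ (2015).

\begin{samplingscheme}
Run Algorithm~\ref{alg:forward} with no moves, and then Algorithm~\ref{alg:backward} with $C$ moves. The transition kernel is $Q_C=F_0B_C$.
\end{samplingscheme}

It leaves $\pi$ invariant because $\pi F_0=\mu_T$ and $\mu_TB_C=\pi$. It need not be reversible.

\begin{theorem}\label{thm:onesided}
The norm of $Q_C$ on the mean zero functions in $L^2(\pi)$ is at most
\[
1-\tfrac12\{\gap(P_0)+\gap(P_C)\}.
\]
If either gap is positive, then for every $\phi$ with mean zero and variance one,
\[
\frac1{1+\tau(\phi,Q_C)}\ge\frac12\left\{\frac1{1+\tau(\phi,P_0)}+\frac1{1+\tau(\phi,P_C)}\right\}.
\]
\end{theorem}

\begin{remark}
The proof uses only that $F_C=B_C^*$ and that $\mu_T$ does not depend on $C$. By Lemmas 2 to 4 of Carter et al.\ (2014), it applies to all the importance densities and reversible moves that they allow. In the model of Theorem~\ref{thm:harm}, $Q_C$ mixes rapidly while $P_C$ does not, although the two differ only in the forward moves.
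\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A model where the moves help}\label{sec:gain}

Take $T=2$, with $x_2$ constant, $x_1\in\{0,1\}$, $f_1(1)=\delta$ and $g_1=1/f_1$. The posterior is uniform. To first order as $\delta\to0$, a sweep moves from $0$ to $1$ exactly when one of its $N-1+2C$ draws from $f_1$ equals $1$. Hence $\gap(P_C)=2(N-1+2C)\delta+o(\delta)$, and $\gap(P_C)/\gap(P_0)\to1+r$.

\subsection{Programming the particle filter}\label{sec:program}

The model for Theorem~\ref{thm:harm} needs a filter that reacts to its own history. Particles interact through the normalization of the weights, and this section shows that this interaction suffices to evaluate any Boolean function.

There are two kinds of states. The \emph{working} states are labels $y$ and pairs of labels $(y,u)$. The \emph{auxiliary} states are registers and records; they influence the filter but have posterior probability zero. The density $f_1$ is uniform on a finite set of labels and registers, and $g_1=1$. One register is denoted by $\star$.

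A \emph{program} is a fixed finite sequence of the following instructions, each of which appends time points to the model. States are copied unchanged, and potentials equal one, unless stated otherwise.

\begin{description}
\item[Split.] There is one time point, at which each label $y$ moves to $(y,u)$ with $u$ uniform on $\{1,\ldots,U\}$.
\item[Gate$(A,S,\lambda)$.] Here $A$ is a set of auxiliary states, $S$ is a set of states disjoint from $A\cup\{\star\}$, and $\lambda\ge0$. There are two time points, with potentials $G$ and $1/G$. We set $G=N^{1/2}$ on $A$ and, if $\lambda>0$, $G=\lambda N^{-1/2}$ on $S$. If $\lambda=0$, then $S$ must be a single register, and $G=N^{-3/4}$ there.
\item[Merge$(\lambda)$.] This is Gate$(\{\star\},\{\text{all pairs}\},\lambda)$ with $\lambda>0$, followed by a third time point. There each pair $(y,u)$ moves with equal probability to the label $u$ or to a new auxiliary state, called the record of $(y,u)$. The potential is $2$ on the labels.
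\end{description}

The model ends with a time point whose potential vanishes on the auxiliary states. Under $\pi$, the initial label and the labels drawn in the Splits are then independent and uniform. In particular, $\pi$ does not depend on $N$.

Call a state \emph{occupied} if it holds a particle. Its \emph{mass} at the end of an instruction is the total weight $g_t$ of its particles, divided by the total weight at $\star$. As $N\to\infty$ with $C/N\to\eta\in[0,\infty]$, the masses follow the \emph{limit process} below. All initial masses $m(a)$ equal one, and $m(A)=\sum_{a\in A}m(a)$.

\begin{description}
\item[(a)] A Split sets $m(y,u)=m(y)/U$.
\item[(b)] A Gate does nothing if $m(A)=0$. If $m(A)>0$ and $\lambda=0$, it sets $m(S)=0$. If $m(A)=1$ and $\lambda>0$, it makes the independent replacements
\begin{equation}\label{eq:poisson}
m(a)\leftarrow\bigl\{\mathrm{Poisson}(\lambda m(a))+1(a=z)\bigr\}/\lambda,\qquad a\in S,
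\end{equation}
where $z$ is the current state of the reference path. We call this \emph{sampling $S$ at rate $\lambda$}. We consider only programs in which $m(A)\in\{0,1\}$ whenever $\lambda>0$.
\item[(c)] In a Merge with the reference path at $(y,u)$, we put $z=(y,u)$ with probability
\begin{equation}\label{eq:nomove}
\exp\Bigl\{-\eta\lambda\sum_{y'}m(y',u)\Bigr\}.
\end{equation}
Otherwise we redraw $z=(y',u)$ with probability proportional to $m(y',u)$. We apply (\ref{eq:poisson}) with this $z$. Each label $u'$ then receives mass $\sum_{y'}m(y',u')$, and each record receives half the mass of its pair.
\end{description}

\begin{lemma}\label{lem:limit}
Fix a program and a reference path with $\pi(x)>0$, and let $N\to\infty$ with $C/N\to\eta$. The forward pass can be coupled with the limit process so that, at the end of every instruction, the masses converge in probability and, with probability tending to one, the occupied states are exactly those of positive limiting mass.

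If $C=0$, the output of the backward pass converges in distribution to the following path. The last label is drawn in proportion to its final mass. The predecessor of each label $u$ is drawn in proportion to the masses $m(y,u)$ produced by (\ref{eq:poisson}) in the corresponding Merge.
\end{lemma}

Let $a$ be an unused register. In the limit process, Gate$(A,\{a\},0)$ leaves $a$ with mass one if $A$ is unoccupied, and with mass zero otherwise. This is a NOR gate, and NOR gates generate all Boolean functions. Also, Gate$(\{\star\},\{a\},\log2)$ leaves $a$ occupied with probability $1/2$, which gives a fair coin.

Any Boolean function of the coins and of the occupancy of the records can therefore be stored in a register of mass zero or one. This register can serve as the set $A$ of a later Gate. Thus \emph{a program can sample a given set at a given rate if and only if a prescribed condition on the earlier records and coins holds}.

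\subsection{A model where the moves harm}\label{sec:loss}

Fix $k$ and $\ell$ as in Theorem~\ref{thm:harm}. Let $n$ be a large integer, and put $\alpha=1/(k\ell)$ and $U=k\ell n^3$. The initial labels are the $d=(\ell+1)k$ elements of the blocks
\[
H_b=\{(b,1),\ldots,(b,k)\},\qquad b=0,\ldots,\ell.
\]
We call these labels \emph{classes}. The program assigns a class to every later occupied label. This class is a function of the records and coins, and is not part of the state.

\begin{algorithm}[The program]\label{alg:program}\
\begin{description}
\item[Step 1] Use coins to draw $J$ uniformly from $\{1,\ldots,\ell\}$.
\item[Step 2] Run one round for each $(i,j)\in\{1,\ldots,k\}^2$, in lexicographic order. In round $(i,j)$ the classes $(0,i)$ and $(J,j)$ are active, and all the others are inactive.
\begin{description}
\item[Step 2.1] Split.
\item[Step 2.2] For each $y$, sample the pairs $(y,\cdot)$ at rate $n$ if $y$ has an inactive class.
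\item[Step 2.3] Merge$(n^3)$.
\item[Step 2.4] Call $y$ a parent of the new label $u$ if the record of $(y,u)$ is occupied. If some parent has an inactive class, give $u$ the least such class. Otherwise give $u$ the class of its parents, with a new coin deciding if both active classes occur.
\end{description}
\item[Step 3] For each final label $y$, sample $\{y\}$ at rate $1/n$ if its class is in $H_J$.
\end{description}
\end{algorithm}

Step 3 is a trap. If the last reference label has its class in $H_J$, it acquires mass at least $n$, and the backward pass almost certainly selects it. Without moves, the class of the reference label rarely changes. Because $J$ is random, every path then avoids the trap with high probability.

With moves, the reference label passes freely between the two active classes. The order of the rounds is that of a counter-current heat exchanger, in which pairwise averaging nearly swaps the temperatures of two bodies (see Mishchenko and Pshenichka, 2017). It carries most paths that start in $H_0$ into $H_J$, whatever the value of $J$, and the backward pass then carries them back. Step 2.2 concentrates the inactive classes on a few heavy pairs, which keeps them out of this exchange.

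\begin{lemma}\label{lem:classes}
Let $n\to\infty$ in the limit process of Algorithm~\ref{alg:program}, with $k$ and $\ell$ fixed. The following hold uniformly in the reference path and in $\eta$.
\begin{description}
\item[(i)] After each round, the total mass of the labels of each class tends to one in probability.
\item[(ii)] With probability tending to one, every label that is given an inactive class receives a fraction $1-O(n^{-1/2})$ of its mass from a single parent of that class.
\item[(iii)] Given $J$, the successive classes of the reference labels converge in distribution to a Markov chain. In this chain an inactive class is kept. An active class is kept with probability $\rho=e^{-(1+2\eta)\alpha}$, and is otherwise redrawn uniformly from the two active classes.
\item[(iv)] With probability tending to one, Step 3 empties every label whose class is in $H_J$, other than the reference label.
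\end{description}
\end{lemma}

\section*{References}

{\small
\begin{description}
\item Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B} 72, 269--342.
\item Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli} 24, 842--872.
\item Badea, C. and Suciu, L. (2015). Harnack and Shmul'yan pre-order relations for Hilbert space contractions. arXiv:1512.01990.
\item Bunch, P. and Godsill, S. (2013). Improved particle approximations to the joint smoothing distribution using Markov chain Monte Carlo. \emph{IEEE Trans. Signal Process.} 61, 956--963.
\item Bunch, P., Lindsten, F. and Singh, S. S. (2015). Particle Gibbs with refreshed backward simulation. \emph{Proc. IEEE ICASSP}.
\item Carter, C. K., Mendes, E. F. and Kohn, R. (2014). An extended space approach for particle Markov chain Monte Carlo methods. arXiv:1406.5795.
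\item Chopin, N. and Singh, S. S. (2015). On particle Gibbs sampling. \emph{Bernoulli} 21, 1855--1883.
\item Corenflos, A. (2026). Metropolized backward sampling for conditional sequential Monte Carlo. arXiv:2610.38753.
\item Holroyd, A. E. (2011). Some circumstances where extra updates can delay mixing. arXiv:1101.4690.
\item Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2024). Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.
\item Lee, A., Singh, S. S. and Vihola, M. (2020). Coupled conditional backward sampling particle filter. \emph{Ann. Statist.} 48, 3066--3089.
\item Lindsten, F., Bunch, P., Singh, S. S. and Sch\"on, T. B. (2015). Particle ancestor sampling for near-degenerate or intractable state transition models. arXiv:1505.06356.
\item Lindsten, F. and Sch\"on, T. B. (2012). On the use of backward simulation in particle Markov chain Monte Carlo methods. arXiv:1110.2873.
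\item Mishchenko, E. G. and Pshenichka, P. F. (2017). Reversible temperature exchange upon thermal contact. \emph{Amer. J. Phys.} 85, 23--29.
\item Peres, Y. and Winkler, P. (2013). Can extra updates delay mixing? \emph{Comm. Math. Phys.} 323, 1007--1016.
\item ter Horst, S. (2014). A pre-order and an equivalence relation on Schur class functions and their invariance under linear fractional transformations. arXiv:1408.0523.
\item Whiteley, N. (2010). Discussion of Andrieu, Doucet and Holenstein (2010). \emph{J. R. Stat. Soc. B} 72, 306--307.
\item Yang, X. and Liu, J. S. (2021). Convergence rate of multiple-try Metropolis independent sampler. arXiv:2111.15084.
\end{description}
}

\appendix
\section{Proofs of lemmas and theorems}

\noindent\textit{Proof of Lemma~\ref{lem:factor}.}

Let $e=(\xi_{1:t-1},x_{t+1:T})$. We have $\sum_i g_t(\xi_t^i)\,p_{t+1}(x_{t+1})=\sum_i w_t(\xi_t^i)$. By (\ref{eq:mu}), the densities of $\mu_{t-1}$ and $\mu_t$ are therefore a common function of $e$ multiplied by
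\[
p_t(x_t)w_t(x_t)\qquad\text{and}\qquad\frac1N\sum_i w_t(\xi_t^i)\prod_j p_t(\xi_t^j),
\]
respectively. These two factors have the same integral. Hence $e$ has the same marginal under both measures, and every $\mu_t$ has total mass one.

Under $\mu_{t-1}$, the conditional law of $x_t$ given $e$ is $\nu_t$, for which $K_t$ is reversible. Insert a draw from $\nu_t$ at a uniform position among $N-1$ independent draws from $p_t$. This gives the conditional law of $\xi_t$ under $\mu_t$. Given $\xi_t$, the position is $i$ with probability proportional to $w_t(\xi_t^i)$. Thus $L_t$ is a conditional expectation, and $L_t^*$ is Step 2 of Algorithm~\ref{alg:forward}. Composing the steps gives the formula for $B_C$, and $F_C=(K_1^CL_1^*)\cdots(K_T^CL_T^*)=B_C^*$.

\bigskip\noindent\textit{Proof of Lemma~\ref{lem:local}.}

The case $t=T$ is trivial. Let $t<T$, drop the subscript, and put $D=I-K$ and $\beta=(N-1)/2$. We first show that $0\le D\le I$ and that
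\begin{equation}\label{eq:key}
\|\psi\|^2\ge\|h\|^2+\beta\langle h,Dh\rangle,\qquad h=L^*\psi.
\end{equation}
It suffices to prove both statements conditionally on $e$. Scale $w$ so that $\nu=pw$, and let
\[
q(dx,dx')=\{w(x)\wedge w(x')\}\,p(x)p(x')\,dx\,dx'.
\]
Then $\langle h,Dh\rangle=\frac12\iint\{h(x)-h(x')\}^2\,dq\ge0$ for every $h$. The identity
\[
w(x)\wedge w(x')=\int_0^\infty1\{w(x)>s\}\,1\{w(x')>s\}\,ds
\]
shows that the accepted part of $K$ is positive semidefinite. The rejected part is multiplication by a nonnegative function, so $D\le I$.

Symmetrizing $\psi$ in the $N$ particles leaves $h$ unchanged and does not increase $\|\psi\|$. We may therefore assume that $\psi$ is symmetric. For independent $Y_i\sim p$, we have $h(x)=E\psi(x,Y_2,\ldots,Y_N)$. The function $h_2(x,x')=E\psi(x,x',Y_3,\ldots,Y_N)$ is symmetric. Projecting onto the mutually orthogonal spaces of centred functions of each $Y_i$ (the H\'ajek projection) gives
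\[
\mathrm{Var}\,\psi(x,Y_2,\ldots,Y_N)\ge(N-1)\int\{h_2(x,x')-h(x)\}^2p(x')\,dx'.
\]
Integrate against $\nu$, bound $w(x)$ below by $w(x)\wedge w(x')$, and use the symmetry of $q$ and $h_2$. This gives
\begin{align*}
\|\psi\|^2-\|h\|^2
&\ge\frac{N-1}2\iint\bigl[\{h_2(x,x')-h(x)\}^2+\{h_2(x,x')-h(x')\}^2\bigr]\,dq\\
&\ge\frac{N-1}4\iint\{h(x)-h(x')\}^2\,dq,
\end{align*}
which is (\ref{eq:key}).

By (\ref{eq:key}), $(I+\beta D)^{1/2}L^*$ is a contraction. So is its adjoint, and hence $\|L\phi\|^2\le\langle\phi,(I+\beta D)^{-1}\phi\rangle$. For $0\le s\le1$, define
\[
a(s)=\frac{\beta s}{1+\beta s},\qquad b(s)=1+\beta s-(1-s)^{2C},\qquad c(s)=1-(1-s)^C.
\]
The last inequality and (\ref{eq:key}) give
\[
[\phi]_L^2\ge\langle\phi,a(D)\phi\rangle,\qquad
[\psi]_{(LK^C)^*}^2=\|\psi\|^2-\|K^Ch\|^2\ge\langle h,b(D)h\rangle.
\]
Since $0\le c\le1$, we have $b\ge\beta s+c\ge c(1+\beta s)$. Since $c\le Cs$, it follows that $c^2\le Csc\le(C/\beta)ab=r\,ab$. The spectral theorem and the Cauchy--Schwarz inequality now give
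\[
|\langle\psi,(L-LK^C)\phi\rangle|=|\langle h,c(D)\phi\rangle|
\le\sqrt r\,\langle\phi,a(D)\phi\rangle^{1/2}\langle h,b(D)h\rangle^{1/2},
\]
which proves the lemma.

\bigskip\noindent\textit{Proof of Lemma~\ref{lem:product}.}

Put $\phi_t=V_{t-1}\cdots V_1\phi$ and $\psi_t=W_{t+1}^*\cdots W_T^*\psi$. Telescoping gives
\[
\langle\psi,(V-W)\phi\rangle=\sum_t\langle\psi_t,(V_t-W_t)\phi_t\rangle,\quad
\sum_t[\phi_t]_{V_t}^2=[\phi]_V^2,\quad
\sum_t[\psi_t]_{W_t^*}^2=[\psi]_{W^*}^2.
\]
By the Cauchy--Schwarz inequality, $(V,W)$ is $\kappa$-close.

Every contraction $W$ satisfies $[W\phi]_{W^*}\le[\phi]_W$, because $P-P^2\le I-P$ for $P=W^*W$. Taking $\psi=W\phi$ in (\ref{eq:close}) gives
\[
[\phi]_V^2-[\phi]_W^2=\|W\phi\|^2-\|V\phi\|^2\le2\langle W\phi,(W-V)\phi\rangle\le2\kappa[\phi]_V[\phi]_W.
\]
Solving this quadratic inequality gives $[\phi]_V\le\gamma[\phi]_W$. The pair $(W^*,V^*)$ is also $\kappa$-close, so the same argument gives $[\psi]_{W^*}\le\gamma[\psi]_{V^*}$. Taking $\psi=V\phi$, we obtain
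\[
[\phi]_W^2-[\phi]_V^2\le2\langle V\phi,(V-W)\phi\rangle\le2\kappa\gamma[\phi]_V[V\phi]_{V^*}\le2\kappa\gamma[\phi]_V^2.
\]
The result follows because $1+2\kappa\gamma=\gamma^2$.

\bigskip\noindent\textit{Proof of Lemma~\ref{lem:limit}.}

We use induction over the instructions, conditioning on the limiting masses so far. The inserted state $z_t$ always has $p_t(z_t)>0$, so no state with $p_t=0$ is ever occupied.

At any time point other than the second of a Gate, each value of $p_t$ is either zero or bounded away from zero. The law of large numbers applies, and the inserted particle is negligible. This gives (a) and the last sentence of (c).

Consider the second time point of a Gate, and put $\Gamma=\sum_a m(a)G(a)$. The conditional mean number of newly drawn particles at a state $a$ of positive mass is
\begin{equation}\label{eq:count}
\{1+o_p(1)\}\,N\,m(a)G(a)/\Gamma.
\end{equation}
Each has weight $1/G(a)$. Whenever (\ref{eq:count}) diverges, the total weight at $a$ is therefore $\{1+o_p(1)\}Nm(a)/\Gamma$.

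If $m(A)=0$, then $\Gamma$ is bounded and (\ref{eq:count}) diverges at every state of positive mass, so no mass changes. If $m(A)>0$, then $\Gamma\sim N^{1/2}m(A)$ and (\ref{eq:count}) diverges outside $S$, so the masses there do not change. On $S$, it tends to zero if $\lambda=0$. If $\lambda>0$ and $m(A)=1$, it tends to $\lambda m(a)$, and the multinomial counts on $S$ converge in total variation to independent Poisson variables. Each particle in $S$ then has weight $N^{1/2}/\lambda$, while the total weight at $\star$ is $\{1+o_p(1)\}N^{1/2}$. This gives (\ref{eq:poisson}) with $z=z_t$.

It remains to identify $z_t$. Except at the second time point of a Merge, $x_{t+1}$ has only one possible predecessor, so $z_t=x_t$. At that time point $x_{t+1}=u$, and $w_t$ is constant on the pairs $(\cdot,u)$ and zero elsewhere. A proposal is accepted exactly when it is such a pair, and an accepted proposal has law $\nu_t$. By (\ref{eq:count}), $Np_t(y',u)\to\lambda m(y',u)$. The probability that all $C$ proposals are rejected therefore tends to (\ref{eq:nomove}), which gives (c).

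When $C=0$, the backward pass has a choice of state only at the final time and at the second time point of each Merge. Each choice is proportional to the total weights, which proves the last assertion.

\bigskip\noindent\textit{Proof of Lemma~\ref{lem:classes}.}

We use induction over the $k^2$ rounds. Condition on the past, and suppose that every class has mass $1+o(1)$ at the start of a round. We refer to the units counted in (\ref{eq:poisson}) as points. Let $u^*$ be the new reference label.

In Step 2.2, each inactive class produces a Poisson number of points with mean $n\{1+o(1)\}$. Their new labels are independent and uniform. There are $O_p(n)$ such points and $k\ell n^3$ labels. With probability tending to one, these labels are therefore distinct and different from $u^*$. Call them \emph{reserved}, and also call $u^*$ reserved if the reference class is inactive. Each reserved label carries exactly one pair of inactive class, of mass $1/n$. The other labels carry none.

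In Step 2.3, each of these pairs receives a Poisson number of points with mean $n^2$. By Chebyshev's inequality and a union bound, all of them receive at least $n^2/2$ points with probability tending to one. Each active class has mass $\{1+o(1)\}/U$ at every new label, so it puts a Poisson number of points there with mean $\alpha+o(1)$. These numbers are independent over the labels and the two classes. Their total over all reserved labels is $O_p(n)$, and so is less than $n^{3/2}$ with probability tending to one. The inserted point changes any count by at most one. This proves (ii). Since each point has mass $n^{-3}$, it also proves (i) for the inactive classes.

There are $U-O_p(n)$ unreserved labels. The rule that assigns them is symmetric in the two active classes, whose Poisson means both tend to $\alpha$. The expected number of points per label assigned to either class thus tends to $\alpha$, and the variance is bounded. As $U\alpha=n^3$, the law of large numbers gives (i) for the active classes.

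If the reference class is inactive, then $u^*$ is reserved and inherits that class. Suppose that it is active. By (\ref{eq:nomove}), the inserted pair is redrawn with probability tending to $1-e^{-2\eta\alpha}$, uniformly in $\eta$. In that case the class of $u^*$ is asymptotically uniform on the two active classes, by symmetry. If the pair is not redrawn, the other active class has no point at $u^*$ with probability tending to $e^{-\alpha}$. The class is then kept, and otherwise a coin decides it. This proves (iii).

Finally, the number of Poisson points in Step 3 has conditional mean $\{k+o_p(1)\}/n$, which proves (iv).

\bigskip\noindent\textit{Proof of Theorem~\ref{thm:harm}.}

We use Algorithm~\ref{alg:program}. A path is identified with $x=(c,u_1,\ldots,u_R)$, where $c$ is its initial class and $R=k^2$. The posterior is uniform on these $dU^R$ paths. We first work with the limit process, and $o(1)$ refers to $n\to\infty$.

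For Part (i), take $\eta=0$ and let $\bar P_0(x,\cdot)$ be the limiting law of the output in Lemma~\ref{lem:limit}. Fix $x$ and a class $c'\ne c$ outside $H_0$. Consider the event that neither $c$ nor $c'$ is in $H_J$ and that every reference label has class $c$. A given class is active in at most $k$ rounds, and $\rho^k=e^{-1/\ell}$. By Lemma~\ref{lem:classes}(iii), the event has probability at least $1-3/\ell-o(1)$.

On this event, Parts (i) and (iv) of Lemma~\ref{lem:classes} show that the final labels have total mass $\ell k+o_p(1)$, of which $1+o_p(1)$ has class $c'$. As $\ell k<d$, the backward pass starts in class $c'$ with probability at least $1/d-o(1)$. This class is never active. By Lemma~\ref{lem:classes}(ii), all the labels of the output then have class $c'$ with probability $1-o(1)$. Such an output has the form $x'=(c',u'_1,\ldots,u'_R)$ with $u'_s\ne u_s$ for all $s$.

The limit process and its backward pass are invariant in law under permutations of the labels of round $s$ that fix $u_s$. All $(U-1)^R$ paths of this form are therefore equally likely, and
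\[
\bar P_0(x,x')\ge\{1-3/\ell-o(1)\}\,\pi(x').
\]
As $c'$ varies, these paths have total posterior probability at least
\[
\Bigl(1-\frac1{\ell+1}-\frac1d\Bigr)\Bigl(1-\frac1U\Bigr)^R\ge1-\frac2\ell
\]
for large $n$. Hence, uniformly in $x$,
\begin{equation}\label{eq:tv}
\sup_A|\bar P_0(x,A)-\pi(A)|\le5/\ell+o(1).
\end{equation}

For Part (ii), take $\eta\ge k\ell$, so that $\rho\le e^{-2}$. Define $\phi(x)=i-1$ if $c=(0,i)$, and $\phi(x)=0$ if $c\notin H_0$. The variance within $H_0$ gives
\[
\mathrm{Var}_\pi(\phi)\ge\frac{k^2-1}{12(\ell+1)}\ge\frac{k^2}{16(\ell+1)}.
\]
Define $h=k+1-j$ if exactly one label with class in $H_J$ is occupied after Step 3 and its class is $(J,j)$. Otherwise put $h=0$. Then $h$ is a function of the sets of occupied states. By Lemma~\ref{lem:classes}(iv), with probability tending to one, $h=k+1-j$ if the last reference class is $(J,j)$, and $h=0$ if that class is outside $H_J$.

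We compare $\phi$ and $h$ under the Markov chain of Lemma~\ref{lem:classes}(iii). If $c\notin H_0\cup H_J$, both are zero. Otherwise, follow the rounds in which the reference class is active. The first is $(i,1)$ if $c=(0,i)$, and $(1,j)$ if $c=(J,j)$. From round $(i,j)$, step to $(i+1,j)$ if the class after that round is $(J,j)$, and to $(i,j+1)$ if it is $(0,i)$. Stop on leaving $\{1,\ldots,k\}^2$, which takes $\sigma\le2k$ steps.

The function $\max(i-j,0)$ equals $\phi$ at the start of this walk. It equals $h$ at the end, since the walk exits at $(k+1,j)$ with class $(J,j)$ or at $(i,k+1)$ with class $(0,i)$. Let $\epsilon_s$ be $+1$ or $-1$ according as the class after $s$ steps is in $H_J$ or in $H_0$. Step $s$ changes $i-j$ by $\epsilon_s$, so $|\phi-h|\le|\Delta|$, where $\Delta=\sum_{s=1}^\sigma\epsilon_s$.

The conditional mean of $\epsilon_s$ given the past is $\rho\epsilon_{s-1}$. Therefore
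\[
\sum_{s=1}^\sigma(\epsilon_s-\rho\epsilon_{s-1})=(1-\rho)\Delta+\rho(\epsilon_\sigma-\epsilon_0)
\]
is a stopped martingale, and its second moment is at most $2k$. It follows that
\[
(E\Delta^2)^{1/2}\le\frac{\sqrt{2k}+2\rho}{1-\rho}\le2\sqrt k.
\]
Under $\pi$, the event $c\in H_0\cup H_J$ has probability $2/(\ell+1)$. Hence, uniformly in $\eta\in[k\ell,\infty]$,
\begin{equation}\label{eq:ratio}
\frac{E(\phi-h)^2}{\mathrm{Var}_\pi(\phi)}\le\frac{8k}{\ell+1}\cdot\frac{16(\ell+1)}{k^2}+o(1)=\frac{128}k+o(1).
\end{equation}

Now fix $n$ so that the right side of (\ref{eq:tv}) is less than $6/\ell$ and that of (\ref{eq:ratio}) is less than $129/k$. There are finitely many paths, so Lemma~\ref{lem:limit} gives the total variation bound in (i) for all large $N$. Every eigenvalue of $P_0$ on the mean zero functions is at most the largest total variation distance between two of its rows. This gives the bound on $\gap(P_0)$.

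Suppose that for infinitely many $N$ there were $C_N\ge k\ell N$ with $\cE_{C_N}(\phi)\ge(130/k)\mathrm{Var}_\pi(\phi)$. Pass to a subsequence on which $C_N/N\to\eta\in[k\ell,\infty]$. The function $h$ is bounded and depends only on the sets of occupied states, so (\ref{eq:dirichlet}) and Lemma~\ref{lem:limit} contradict (\ref{eq:ratio}). Thus (ii) also holds for all large $N$.

\bigskip\noindent\textit{Proof of Theorem~\ref{thm:onesided}.}

The operators $B_C$ and $B_C^*$ preserve means. On mean zero functions, both have norm $\{1-\gap(P_C)\}^{1/2}$. The first assertion follows from $Q_C=B_0^*B_C$ and the inequality between geometric and arithmetic means.

If either gap is positive, then $I-Q_C$ is invertible on mean zero functions. Let $\psi=(I-Q_C)^{-1}\phi$ and $s=\langle\phi,\psi\rangle=\{1+\tau(\phi,Q_C)\}/2$. Then
\[
s=\|\psi\|^2-\langle B_0\psi,B_C\psi\rangle\ge\tfrac12\{\cE_0(\psi)+\cE_C(\psi)\}>0.
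\]
Applying (\ref{eq:iact}) to each Dirichlet form gives
\[
s\ge s^2\left\{\frac1{1+\tau(\phi,P_0)}+\frac1{1+\tau(\phi,P_C)}\right\}.
\]
Dividing by $2s^2$ gives the second assertion.

\end{document}
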